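# Backward error for local minimizers: sharp evaluation complexity on bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Backward-error stopping rules certify that an iterate is a critical point of a nearby problem. The cost of requiring an exact *local minimizer* of a nearby problem is determined here, for problems with Lipschitz continuous $p$-th derivatives ($p\ge2$), a feasible starting point and a bounded relaxed level set. Under bound constraints, $O(\epsilon_g^{-(p+1)/(p-1)})$ evaluations are shown to suffice if a linear term of Euclidean norm $\epsilon_g$ may be added to the objective. For nonconvex inequality constraints whose right-hand sides may move by $\epsilon_c$, the bound is $O(\epsilon_c^{-2/(p-1)}\epsilon_g^{-(p+1)/(p-1)})$, without any constraint qualification. Both bounds are independent of the dimension. Both are optimal, even among randomized algorithms, when the dimension is large, the tolerances are small and the Lipschitz constants are not too small. In the same regime, the complexity for unconstrained problems with Lipschitz gradient and Hessian, observed with unbiased noise of bounded variance, is $\epsilon_g^{-5}$ up to logarithmic factors.

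**Keywords:** Nonlinear optimization, backward error, stopping criterion, local minimizer, evaluation complexity, lower bounds.

## 1 Introduction

When the data of an optimization problem are uncertain, an exact solution of any problem within the range of uncertainty is an acceptable answer. Gratton, Mouffe and Toint [10] turned this principle into stopping rules for bound-constrained problems. They perturb the linear term of the objective and the bounds until the iterate becomes first-order critical. On a nonconvex problem, however, such a rule may accept a saddle point or a maximizer. One would prefer a local minimizer of a nearby problem, and one would like to know what this costs.

Existing theory does not answer the question. Recognizing a local minimizer is intractable in general (Murty and Kabadi [13]), and so is finding one (Ahmadi and Zhang [1]). Generic perturbations make the local minimizers of sufficiently regular problems nondegenerate (Spingarn and Rockafellar [17], Drusvyatskiy, Ioffe and Lewis [9]), but these results carry no complexity bound. Complexity analysis has instead studied approximate necessary conditions, such as $\|\nabla f\|\le\epsilon_g$ and $\nabla^2f\succeq-\epsilon_HI$. These can be met in

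$$O\big(\max[\epsilon_g^{-(p+1)/p},\ \epsilon_H^{-(p+1)/(p-1)}]\big) \tag{1}$$

evaluations of derivatives up to order $p$ (Nesterov and Polyak [15], Cartis, Gould and Toint [6]). See [7] and He, Lu and Pong [11] for constrained problems. The bound (1) is infinite for $\epsilon_H=0$. Moreover, the examples showing that its two terms are necessary force the iterates to travel ever farther as the tolerances decrease (see [5], Carmon *et al.* [3] and Arjevani *et al.* [2]). They therefore do not apply to level sets of fixed size.

Our purpose is to determine the missing complexity. For $p=2$, and under the assumptions of Sections 2 and 5, which include a bounded level set, the results are as follows.

| Exact property of the output in a nearby problem | Evaluations |
|---|---|
| critical point, bound constraints (known [7]) | $O(\epsilon_g^{-3/2})$ |
| local minimizer, bound constraints | $\Theta(\epsilon_g^{-3})$ |
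| local minimizer, nonconvex inequalities, feasible start | $\Theta(\epsilon_c^{-2}\epsilon_g^{-3})$ |
| local minimizer, no constraints, noisy derivatives | $\epsilon_g^{-5}$, up to logarithms |

The lower bounds hold in high dimension and for Lipschitz constants that are not too small. They are the main contribution. The usual hard functions make an algorithm activate hidden coordinates one after another, and a ball of fixed radius has room for too few of them. We construct a function that releases the coordinates already used, retains the decrease they produced, and creates no local minimizer in doing so.

Section 2 defines the backward error and states the main results. Section 3 presents an optimal algorithm and Section 4 the lower bound. Noise is treated in Section 5, and Section 6 concludes.

## 2 Backward error analysis for local minimizers

### 2.1 The perturbed problem

We consider

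$$\min_{x\in\mathcal F} f(x)\quad\text{subject to}\quad c(x)\le0, \tag{2}$$

where $c:\Re^n\to\Re^m$ and $\mathcal F=\{x\mid l\le x\le u\}$, with $l<u$. Infinite bounds are allowed, and $m=0$ gives the problem of [10]. We write $[v]_j$ for the $j$-th component of $v$ and $v_+$ for its positive part. The symbol $\|\cdot\|$ denotes the Euclidean norm and the operator norms it induces.

**Definition 2.1** *Let $\epsilon_g,\epsilon_c>0$ and $\epsilon_H,\epsilon_{lu}\ge0$. A point $\tilde x$ is a* backward minimizer *of (2) if it is a local minimizer of*

$$\begin{array}{ll}\min & f(x)+\Delta g^Tx+\frac12(x-\tilde x)^T\Delta H(x-\tilde x)\\[2pt] \text{subject to}& c(x)\le\Delta c,\qquad l+\Delta l\le x\le u+\Delta u,\end{array} \tag{3}$$

*for some perturbations, with $\Delta H$ symmetric, such that*

$$\|\Delta g\|\le\epsilon_g,\quad \|\Delta H\|\le\epsilon_H,\quad \|\Delta c\|_\infty\le\epsilon_c,\quad \|\Delta l\|_\infty,\|\Delta u\|_\infty\le\epsilon_{lu}.$$

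The principal case is $\epsilon_H=0$, in which the objective is perturbed exactly as in [10]. We include $\epsilon_H$ in order to compare with (1).

### 2.2 The cost of a backward minimizer

We fix $p\ge2$ and assume the following, with known constants $L_f,L_c\ge0$ and $D,V>0$.

**A.1** The functions $f$ and $c$ are $p$ times continuously differentiable. The $p$-th derivative of $f$ is $L_f$-Lipschitz, and that of $w^Tc$ is $L_c\|w\|$-Lipschitz for every $w\in\Re^m$.

**A.2** A feasible point $x_0$ is given. Every $x\in\mathcal F$ with $c(x)\le\epsilon_c$ (componentwise) and $f(x)\le f(x_0)+\epsilon_gD$ satisfies $\|x-x_0\|\le D$.

**A.3** We have $f(x)\ge f(x_0)-V$ for all $x\in\mathcal F$ with $\|x-x_0\|\le2D$.

An *evaluation* returns $f$, $c$ and their derivatives up to order $p$ at one point. The complexity is governed by

$$L\stackrel{\rm def}{=}L_f+\frac{L_cV}{\epsilon_c},\qquad \mu\stackrel{\rm def}{=}\epsilon_H+\frac{\epsilon_g}{D},\qquad \mathcal N\stackrel{\rm def}{=}V L^{\frac2{p-1}}\mu^{-\frac{p+1}{p-1}}.$$

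**Theorem 2.2** *Suppose that A.1–A.3 hold and that $\mu D^2\le\min[V,LD^{p+1}]$. Then a deterministic algorithm finds a backward minimizer, together with its perturbations, in at most*

$$\kappa_p\max\big[\mathcal N,\ VL^{\frac1p}\epsilon_g^{-\frac{p+1}p}\big] \tag{4}$$

*evaluations, where $\kappa_p$ depends only on $p$. The bounds are not perturbed, and the output is a strict local minimizer of (3).*

**Theorem 2.3** *There is a constant $\kappa'_p\ge1$, depending only on $p$, with the following property. Suppose that*

$$\kappa'_p\,\mu D^2\le V\le LD^{p+1}/\kappa'_p\quad\text{and}\quad\epsilon_{lu}\le D/2. \tag{5}$$

*For every randomized algorithm using fewer than $\mathcal N/\kappa_p'$ evaluations, there is a problem satisfying A.1–A.3 on which it returns a backward minimizer with probability less than $1/2$. This remains true if evaluations return derivatives of all orders. The problem has $O(\mathcal N^3)$ variables and $m\le1$, with $m=0$ if $L_c=0$.*

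**Corollary 2.4** *Suppose that (5) holds and that $0\le\epsilon_H\le L^{1/p}\epsilon_g^{(p-1)/p}$. Then the worst-case evaluation complexity of finding a backward minimizer, over all dimensions and all problems satisfying A.1–A.3, is $\Theta(\mathcal N)$.*

**Proof.** Condition (5) gives $\epsilon_g\le LD^p$, so that $\mu\le2L^{1/p}\epsilon_g^{(p-1)/p}$. The second term of the maximum in (4) is then at most $8\mathcal N$. □

The tolerances thus play very different roles. Accuracy on the bounds costs nothing, while accuracy on nonlinear constraints acts as a Lipschitz constant. The cost of accuracy on the Hessian stops growing once $\epsilon_H$ falls below $\epsilon_g/D$, in contrast with (1).

All these statements are invariant under translation and scaling of $x$ and $f$, and under scaling of $c$. In the proofs we therefore assume that

$$x_0=0,\qquad f(x_0)=0,\qquad D=V=\epsilon_c=1,$$

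so that $L=L_f+L_c$ and $\mu=\epsilon_g+\epsilon_H$.

## 3 An optimal algorithm

The algorithm decreases the merit function

$$\Phi(x)=f(x)-\frac{\epsilon_g}8\|x\|^2+P(c(x)),\qquad P(w)=16\|w_+\|_3^3 .$$

Note the sign of the quadratic term. On the unit ball its gradient can be absorbed in $\Delta g$, and removing it at the end adds positive curvature. Comparison with paraboloids is a classical device (see Crandall, Ishii and Lions [8]). Penalties are used without constraint qualification in [11], and we place Taylor models inside the penalty as in [4].

The function $P$ is twice continuously differentiable, with diagonal Hessian, and

$$\|\nabla P(w)\|\le12\quad\text{and}\quad0\preceq\nabla^2P(w)\preceq48I\qquad\text{if }\|w_+\|_3\le\tfrac12. \tag{6}$$

Define

$$\theta=\frac1{200p^2},\qquad r=\theta\min\big[(\epsilon_g/L)^{1/p},(\mu/L)^{1/(p-1)}\big].$$

Since $\mu\le\min[1,L]$, we have

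$$r\le\theta,\qquad Lr^p\le\theta\epsilon_g,\qquad Lr^{p-1}\le\theta\mu. \tag{7}$$

**Algorithm.** For $k=0,1,\dots$, perform the following steps.

1. Evaluate at $x_k$. With $T_f$ and $T_c$ the Taylor polynomials of degree $p$ at $x_k$, set
$$M_k(d)=T_f(d)-\frac{\epsilon_g}8\|x_k+d\|^2+P(T_c(d))+3L\|d\|^{p+1}.$$
2. Find $d$ with $x_k+d\in\mathcal F$, $\|d\|\le r$ and $M_k(d)\le M_k(0)$, such that either $\|d\|\ge r/2$ or
$$\|\nabla M_k(d)+z\|\le\frac{\epsilon_g}{16},\qquad v^T\nabla^2M_k(d)v\ge-\frac\mu{16}\|v\|^2. \tag{8}$$
Here $z$ is some vector in the normal cone to $\mathcal F$ at $x_k+d$, and $v$ ranges over all vectors that vanish on the components at a bound.
3. If $\|d\|\ge r/2$, set $x_{k+1}=x_k+d$. Otherwise return $\tilde x=x_k+d$.

Step 2 is well defined, since a global minimizer of $M_k$ subject to its first two conditions is acceptable. We show below that no global minimization is needed.

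**Lemma 3.1** *Suppose that $\|x_k\|\le1$ and $\Phi(x_k)\le0$. Let $d$ be given by Step 2 and let $x=x_k+d$. Then*

$$\|T_c(d)_+\|_3\le\tfrac12,\qquad c(x)\le\tfrac12,\qquad \|x\|\le1,\qquad \Phi(x)\le\Phi(x_k)-L\|d\|^{p+1}.$$

**Proof.** Since $\|x\|\le2$, Taylor's theorem and A.3 give $T_f(d)+3L\|d\|^{p+1}\ge f(x)\ge-1$. From $M_k(d)\le M_k(0)=\Phi(x_k)\le0$ we deduce that $P(T_c(d))\le3/2$, and hence $\|T_c(d)_+\|_3<0.46$.

Moreover, $\|c(x)-T_c(d)\|\le L_c\|d\|^{p+1}/6\le\theta^2$. Thus $c(x)\le1/2$, and (6) applies on the segment joining $T_c(d)$ to $c(x)$. Therefore

$$\Phi(x)\le M_k(d)-3L\|d\|^{p+1}+\tfrac16(L_f+12L_c)\|d\|^{p+1}\le\Phi(x_k)-L\|d\|^{p+1}.$$

In particular $f(x)\le\epsilon_g\|x\|^2/8\le\epsilon_g/2$, and A.2 gives $\|x\|\le1$. □

**Proof of Theorem 2.2.** Since $\Phi(x_0)=0$, Lemma 3.1 applies at every iteration. Each iteration except the last decreases $\Phi$ by at least $L(r/2)^{p+1}$, while $\Phi(x_k)\ge-9/8$. This gives (4). The bound also covers one further evaluation at $\tilde x$, because $\mathcal N\ge1$.

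At the last iteration, let

$$\lambda=\nabla P(T_c(d))\ge0,\qquad \mathcal I=\{i\mid[\lambda]_i>0\},\qquad \mathcal L=f+\lambda^Tc.$$

By (6), the $p$-th derivative of $\mathcal L$ is $12L$-Lipschitz. Its Taylor polynomial is $T_f+\lambda^TT_c$. Taylor's theorem, (7) and (8) yield

$$\|\nabla\mathcal L(\tilde x)+z\|\le\frac{\epsilon_g}{16}+\frac{\epsilon_g}4+\big(3(p+1)+12\big)Lr^p\le\frac{3\epsilon_g}8. \tag{9}$$

Let $\mathcal S$ be the subspace of vectors that vanish on the active bounds and are orthogonal to $\nabla[c]_i(\tilde x)$ for all $i\in\mathcal I$. The Jacobian $A$ of $T_c$ at $d$ differs from that of $c$ at $\tilde x$ by at most $Lr^p$. Also, the diagonal entries of $\nabla^2P(T_c(d))$ vanish outside $\mathcal I$. For a unit vector $v\in\mathcal S$ we thus have

$$(Av)^T\nabla^2P(T_c(d))Av\le48(Lr^p)^2.$$

The second part of (8), together with (7), now gives

$$v^T\nabla^2\mathcal L(\tilde x)v\ge\frac{\epsilon_g}4-\frac\mu{16}-\big(3p(p+1)+12\big)Lr^{p-1}-48(Lr^p)^2\ge\frac{\epsilon_g}4-\frac\mu8. \tag{10}$$

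Let $e$ have entries $-1$ at active lower bounds, $+1$ at active upper bounds and $0$ elsewhere. Choose $\Delta l=\Delta u=0$, $\Delta H=\epsilon_HI$ and

$$\Delta g=-\nabla\mathcal L(\tilde x)-z-\frac{\epsilon_g}{2\sqrt n}e,\qquad [\Delta c]_i=\begin{cases}[c(\tilde x)]_i&\text{if }i\in\mathcal I,\\1&\text{otherwise.}\end{cases}$$

These perturbations are admissible, by (9) and because $-\theta^2\le[c(\tilde x)]_i\le1/2$ for $i\in\mathcal I$.

The point $\tilde x$ satisfies the Karush–Kuhn–Tucker conditions of (3) exactly, and every active constraint has a positive multiplier. The critical cone is therefore $\mathcal S$. By (10), the Hessian of the Lagrangian of (3) is at least $\epsilon_g/4-\mu/8+\epsilon_H\ge\mu/8$ on $\mathcal S$. These are the second-order sufficient conditions, which imply strict local minimality without any constraint qualification [16, Theorem 12.6]. □

Step 2 can be carried out by elementary descent from $d=0$. If the first test in (8) fails, move along a feasible coordinate direction with slope below $-\epsilon_g/(16\sqrt n)$. If the second fails, move along a violating direction, signed so that its slope is nonpositive. Use the step length

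$$\alpha=\min\Big[\frac r2,\ \min_j[u-l]_j,\ \frac{\epsilon_g}{16\sqrt n\,G}\Big],$$

where $G$ bounds $\nabla^2M_k$ and its Lipschitz constant on the unit ball, and truncate the step at the boundary of $\mathcal F$. A truncated step fixes a free variable without increasing $M_k$. A full step decreases $M_k\ge-3/2$ by at least $\epsilon_g\alpha^2/(48\sqrt n)$. The number of steps is thus polynomial in $n$, $1/\epsilon_g$ and $1/\alpha$.

## 4 A matching lower bound

### 4.1 A chain that releases its variables

Let $K,W\ge1$ be integers, and set $N=KW$ and $h=1/(3W)$. Let $U_1,\dots,U_N$ be $n\times2$ matrices whose $2N$ columns are orthonormal. Define the *masses*

$$s_j=\|U_j^Tx\|^2\quad(1\le j\le N),\qquad s_{N+1}=\|x\|^2-\sum_{j=1}^Ns_j,$$

and put $s_0=1$. For $0\le k<K$, *block* $k$ consists of the indices $kW+1,\dots,(k+1)W$. The masses $y_k=s_{kW}$, $1\le k\le K$, are called *flags*. Thus $y_{k+1}$ is the last mass of block $k$.

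Within a block we use a chain in the style of [2, 3]. Squared variables turn curvature into first derivatives, as in the Hadamard parametrization [12]. Hidden paths in a bounded domain of fixed dimension go back to Vavasis [19]. The new element is the action of the flags. A raised flag replaces all earlier blocks by a constant, so that their variables can return to zero and leave room for the next block.

Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Let $\phi(t)=\int_0^t(1-\psi(\tau-1))\,d\tau$. For $t\ge0$ we have $0\le\phi(t)\le3$. Also $\phi'=1$ on $[0,2]$ and $\phi'=0$ on $[3,\infty)$. Set $B_K=0$ and, for $k<K$,

$$B_k=h\sum_{j\in\text{block }k}\psi(s_{j-1}/h)\,\phi(s_j/h)+\int_0^{y_{k+1}}\psi(t/h)\,dt .$$

With $\beta=2+3\max\psi'$, we have

$$0\le\partial B_k/\partial s_j\le\beta,\qquad\text{and}\qquad 0\le B_k\le31\ \text{ if }\|x\|^2\le30. \tag{11}$$

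Next define the bounded $C^\infty$ function $Q$ by $Q(y)=0$ for $y\le10$ and

$$Q'(y)=(\beta+1)\,e^{2-2/(y-10)}\,(1-\psi(y-11))\quad\text{for }y>10.$$

The derivative $Q'$ is nonnegative, vanishes outside $(10,13)$, and is at least $\beta+1$ on $[11,12]$. It is nondecreasing and convex on $(-\infty,11]$. Since $Q'(10)=0$, convexity gives

$$Q''(y)\ge Q'(y)\quad\text{for }10<y<11. \tag{12}$$

Let $\sigma_0=1$ and $\sigma_k=\psi(y_k-10)$, which rises from $0$ to $1$ as $y_k$ goes from $11$ to $12$. Define

$$R_k=(31+\max Q)\,k+B_k+\sum_{i\ge\max[k,1]}Q(y_i),\qquad \pi_k=\sigma_k\prod_{i>k}(1-\sigma_i),\qquad R=\sum_{k=0}^K\pi_kR_k .$$

The weights $\pi_k$ are nonnegative and sum to one. By (11),

$$0\le R_0\le R_1\le\dots\le R_K\quad\text{if }\|x\|^2\le30. \tag{13}$$

The following estimates, in which derivatives are taken with respect to $x$, are proved in the appendix.

**Lemma 4.1** *There are constants $\Lambda\ge1$ and $C_j$, independent of $K$, $W$ and $n$, such that, for $\|x\|^2<30$,*

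$$R\le\Lambda K,\qquad\|\nabla R\|\le\Lambda K,\qquad\|\nabla^jR\|\le C_j\big(K+W^{(j-2)/2}\big)\quad(j\ge2).$$

Our hard function is

$$F(x)=\omega(\|x\|^2)-\chi(\|x\|^2)\frac RK,\qquad \omega(t)=\Lambda\int_0^t\psi(\tau-27)\,d\tau,\qquad\chi(t)=1-\psi(t-28).$$

Here $\omega'=0$ on $[0,28]$ and $\omega'=\Lambda$ on $[29,\infty)$, while $\chi$ falls from $1$ to $0$ on $[29,30]$. Lemma 4.1 and the product rule give, with constants $C'_j$ depending only on $j$,

$$F(0)=0,\qquad F(x)\ge\Lambda\max\big[-1,\|x\|^2-30\big],\qquad\|\nabla^jF\|\le C'_j\Big(1+\frac{W^{(j-2)/2}}K\Big)\quad(j\ge2). \tag{14}$$

Since $R\ge0$ and $\chi'\le0$, we also have

$$x^T\nabla F(x)\ge2\Lambda\|x\|^2-\Lambda\|x\|>\|x\|\quad\text{if }\|x\|^2\ge29. \tag{15}$$

### 4.2 Every second-order point lies at the end of the chain

**Lemma 4.2** *If $\|\nabla F(x)\|\le1/(2K)$ and $\nabla^2F(x)\succeq-I/(2K)$, then $\|x\|^2<29$ and $s_N\ge h$.*

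**Proof.** The first conclusion follows from (15). Near $x$ we then have $KF=K\omega(\|\cdot\|^2)-R$. Set

$$\nu=K\omega'(\|x\|^2)\ge0,\qquad\rho_j=\partial R/\partial s_j\quad(1\le j\le N),\qquad\rho_{N+1}=0.$$

For $j\le N$, the range of $U_j$ contains a unit vector orthogonal to $x$. The second derivative of $KF$ along it is $2(\nu-\rho_j)$. Moreover, $\|K\nabla F\|^2=4\sum_{j\ge1}s_j(\nu-\rho_j)^2$. The hypotheses therefore give

$$\rho_j\le\nu+\tfrac14\ \text{ for all }j,\qquad\sum_{j=1}^{N+1}s_j(\nu-\rho_j)^2\le\tfrac1{16}. \tag{16}$$

Call the mass $s_j$ *loaded* if $\rho_j>\nu-1/4$. By (16), the masses that are not loaded sum to at most $1$. Since $\nu>0$ implies $\|x\|^2>28$,

$$\nu>0\quad\Longrightarrow\quad\text{the loaded masses sum to more than }27. \tag{17}$$

Assume now that $s_N<h$. Let $k$ be the largest index with $y_k\ge11$, or $k=0$ if there is none. Then $k<K$. We reach a contradiction in four steps.

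*Step 1: $R=R_k$ near $x$.* This is clear if $k=0$ or $y_k>12$. Suppose instead that $k\ge1$ and $y_k\in[11,12]$. Near $x$,

$$R=\sigma_kR_k+(1-\sigma_k)\bar R,$$

where $\bar R$ is a convex combination of $R_0,\dots,R_{k-1}$ whose weights do not depend on $y_k$. We have $R_k\ge\bar R$ by (13), and $\partial R_i/\partial y_k\ge Q'(y_k)$ for all $i\le k$. Hence $\rho_{kW}\ge\beta+1$, and (16) gives $\nu\ge\beta+3/4$.

By (11), $\rho_j\le\beta$ unless $s_j$ is a flag lying in $(10,13)$. Only such flags can therefore be loaded. There are at most two of them, since $\|x\|^2<29$. Their sum is below $26$, which contradicts (17).

*Step 2: $\nu\ge3/4$.* Suppose that some $j$ in block $k$ has $s_j\le2h$, and take the first such index. Then $s_{j-1}\ge2h$, so that $\psi(s_{j-1}/h)\phi'(s_j/h)=1$. All other contributions to $\rho_j$ are nonnegative, and so $\rho_j\ge1$. If there is no such index, then $y_{k+1}>2h$, and the integral in $B_k$ gives $\rho_{(k+1)W}\ge1$.

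In both cases (16) yields $\nu\ge3/4$. Every loaded mass thus has $\rho_j>1/2$.

*Step 3: two later flags are loaded.* The function $R_k$ depends only on block $k$ and on the flags $y_i$ with $i\ge k$. A loaded mass that is not a flag is below $3h$, so these masses sum to at most $3hW=1$. If $k\ge1$ and $y_k$ is loaded, then $y_k<13$. By (17), the loaded flags $y_i$ with $i>k$ therefore sum to more than $13$.

Each of these flags is below $11$. Those with $i\ge k+2$ exceed $10$, because for them $\rho_{iW}=Q'(y_i)$. Hence there are two distinct loaded flags $y_a$ and $y_b$ with

$$a\ge k+2,\quad10<y_a<11,\qquad b\ge k+1,\quad2<y_b<11.$$

*Step 4: negative curvature.* Let

$$v=\frac{U_{aW}U_{aW}^Tx}{y_a}-\frac{U_{bW}U_{bW}^Tx}{y_b}.$$

Then $v^Tx=0$ and $\|v\|^2=1/y_a+1/y_b<1$. Along $x+tv$ only these two masses change. They become $y_a+2t+t^2/y_a$ and $y_b-2t+t^2/y_b$.

Since $y_b>3h$, the function $R_k$ depends on them locally through $Q(y_a)+Q(y_b)$ and an affine term. Therefore

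$$v^T\nabla^2(KF)v=\frac{2(\nu-\rho_{aW})}{y_a}+\frac{2(\nu-\rho_{bW})}{y_b}-4Q''(y_a)-4Q''(y_b).$$

The first two terms sum to at most $\|v\|^2/2$, because both flags are loaded. We have $Q''(y_b)\ge0$, and $Q''(y_a)\ge\rho_{aW}>1/2$ by (12). The right-hand side is thus below $-3/2$, which contradicts $\nabla^2(KF)\succeq-I/2$. □

### 4.3 Hiding the chain

We use the random rotation argument of Woodworth and Srebro [20] and of [3]. Let $F_t$ be obtained from $F$ by replacing $s_{t+1},\dots,s_N$ by zero inside $R$. It depends only on $U_1,\dots,U_t$. Because $\psi(s/h)=0$ for $s\le h$, the definitions give, for $t\ge1$,

$$F=F_t\text{ near }x\quad\text{if }\|x\|^2>30,\text{ or if }s_j<h\text{ for all }t\le j\le N. \tag{18}$$

**Lemma 4.3** *Let $n=400N^3$ and let $(U_1,\dots,U_N)$ be uniformly distributed. Consider an algorithm that evaluates $F$ and all its derivatives at fewer than $N$ points. Its output satisfies $\|x\|^2\le30$ and $s_N\ge h$ with probability less than $1/2$.*

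**Proof.** Fix the random choices of the algorithm. We may assume that it queries $x^1,\dots,x^{N-1}$ and outputs $x^N$. Consider the auxiliary run in which query $t$ is answered with $F_t$. In this run, $x^t$ depends only on $U_1,\dots,U_{t-1}$.

Given these matrices, each column of $U_j$, $j\ge t$, is uniform on the unit sphere of a subspace of dimension at least $n-2N$. If $\|x^t\|^2\le30$, the conditional expectation of $s_j(x^t)$ is thus at most $60/(n-2N)$. By Markov's inequality, the probability that $\|x^t\|^2\le30$ and $s_j(x^t)\ge h$ for some $t\le j\le N$ is at most

$$\frac{60N^2}{h(n-2N)}\le\frac{180N^3}{398N^3}<\frac12 .$$

Outside this event, (18) and induction show that the true run coincides with the auxiliary run. □

**Proof of Theorem 2.3.** Let $\hat F(x)=F(12x)/\Lambda$. By (14), $\hat F\ge-1$, and $\hat F(x)\le6$ implies $\|x\|\le1/2$. The $p$-th derivative of $\hat F$ has Lipschitz constant at most $C(1+W^{(p-1)/2}/K)$, where $C$ depends only on $p$. Choose

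$$K=\Big\lfloor\frac1{14\Lambda\mu}\Big\rfloor,\qquad W=\Big\lfloor\Big(\frac{KL}{4C}\Big)^{2/(p-1)}\Big\rfloor .$$

For $\kappa'_p$ large enough, (5) ensures that $K,W\ge1$, that the Lipschitz constant is at most $L/2$, and that $N\ge\mathcal N/\kappa'_p$. Also $N=O(\mathcal N)$. We distinguish two cases.

*Case $L_f\ge L/2$.* We minimize $\hat F$ over $[-1,1]^n$, so that A.1–A.3 hold. Let $\tilde x$ be a backward minimizer. The perturbed box contains the ball of radius $1/2$, so $-\tilde x$ is a feasible direction and $\tilde x^T\nabla\hat F(\tilde x)\le\mu\|\tilde x\|$. Then (15) gives $\|12\tilde x\|^2<29$, and no bound is active. The necessary optimality conditions yield $\|\nabla\hat F(\tilde x)\|\le\mu$ and $\nabla^2\hat F(\tilde x)\succeq-\mu I$.

*Case $L_c\ge L/2$.* We take the problem

$$\min\ \tau/2\quad\text{subject to}\quad\hat F(x)-10\tau\le0,\quad x\in[-1,1]^n,\quad\tau\in\Re .$$

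On the relaxed level set of A.2 we have $-1/5\le\tau\le1/2$ and $\hat F(x)\le6$. Thus A.1–A.3 hold.

At a backward minimizer $(\tilde x,\tilde\tau)$, the derivative of the perturbed objective with respect to $\tau$ is some $\gamma\ge1/4$. The constraint is therefore active. Put $E(x)=(\hat F(x)-\Delta c)/10$ and $w(x)=(x-\tilde x,\ E(x)-E(\tilde x))$. Then $\tilde x$ locally minimizes

$$\gamma E(x)+\Delta g_x^Tx+\tfrac12w(x)^T\Delta H\,w(x)$$

over the perturbed box, where $\Delta g_x$ is the $x$-part of $\Delta g$. As before, $\tilde x^T\nabla\hat F(\tilde x)\le40\mu\|\tilde x\|$, and (15) shows that no bound is active. Hence $\|\nabla E(\tilde x)\|\le4\mu\le1$ and

$$\gamma\nabla^2E(\tilde x)\succeq-\mu\big(1+\|\nabla E(\tilde x)\|^2\big)I\succeq-2\mu I.$$

In both cases $\|\nabla\hat F(\tilde x)\|\le80\mu$ and $\nabla^2\hat F(\tilde x)\succeq-80\mu I$. Since $80\mu\Lambda/12\le1/(2K)$, Lemma 4.2 applies at $12\tilde x$. By Lemma 4.3, the algorithm succeeds with probability less than $1/2$ for random $U_1,\dots,U_N$, and hence for some fixed choice of them. □

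Two consequences of this proof are worth noting. First, only necessary conditions were used. Without constraints, the lower bound therefore also applies to finding a point with $\|\nabla f\|\le\epsilon_g$ and $\nabla^2f\succeq-\epsilon_HI$.

Second, the restriction $p\ge2$ is essential. The bound (14) on $\nabla^2F$ does not depend on $W$. Taking $K=1$ and letting $W$ grow shows that a Lipschitz gradient alone allows no dimension-free bound, even for a fixed small $\epsilon_g$.

## 5 Noisy evaluations

We return to the situation motivating [10], in which derivatives are inexact. We consider unconstrained problems with $\epsilon_H=0$, and write $\epsilon=\epsilon_g$. We assume the following.

**A.4** We have $f(0)=0$ and $f\ge-1$, and the set $\{f\le1\}$ lies in the unit ball. Both $\nabla f$ and $\nabla^2f$ are $L$-Lipschitz.

**A.5** Each evaluation returns a fresh independent unbiased estimate of $(f,\nabla f,\nabla^2f)$. Each of the three errors has expected squared norm at most $1$.

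**Theorem 5.1** *Fix $L$ larger than a suitable absolute constant, and let $\epsilon$ be sufficiently small. Under A.4 and A.5, a backward minimizer can be found with probability at least $1/2$ in $O(\epsilon^{-5}\log(2n)\log(1/\epsilon))$ evaluations. In some dimension polynomial in $1/\epsilon$, every algorithm with this success probability needs $\Omega(\epsilon^{-5})$ evaluations.*

The random signs and the probabilistic chain in the proof follow [2].

**Proof.** *Upper bound.* Let $\Phi=f-\epsilon\|x\|^2/8$, $r=\epsilon/(8L)$ and $k_*=\lceil80/(\epsilon r^2)\rceil$. At each iterate we form estimates $g$ and $H$ of $\nabla\Phi$ and $\nabla^2\Phi$ with errors at most $\epsilon/32$, as follows.

Independent centred symmetric matrices satisfy $\mathbb E\|\sum Z_i\|^2\le C\log(2n)\sum\mathbb E\|Z_i\|^2$, with $C$ absolute (Tropp [18]). An average of $O(\epsilon^{-2}\log 2n)$ samples therefore has both errors below $\epsilon/96$ with probability at least $3/4$. Among $O(\log k_*)$ such averages, select one within $\epsilon/48$ of a majority of them, as in [14]. The required accuracy then holds at all of the first $k_*$ iterates with probability at least $3/4$.

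Starting from the origin, we apply the following rules.

- If $\|g\|>\epsilon/2$, take the step $-rg/\|g\|$.
- Otherwise, if $v^THv<-\epsilon/8$ for a unit vector $v$, take the step $\pm rv$ with a random sign.
- Otherwise, stop.

By Taylor's theorem, a step of the first kind decreases $\Phi$ by at least $\epsilon r^2/40$. A step of the second kind changes $\Phi$ by at most

$$\pm r\,v^T\nabla\Phi-\tfrac3{64}\epsilon r^2+\tfrac1{48}\epsilon r^2\le\pm r\,v^T\nabla\Phi-\tfrac1{40}\epsilon r^2.$$

The signed terms, stopped at the first inaccurate estimate, form a martingale with increments at most $\epsilon r$. By Kolmogorov's inequality, it stays below $1/2$ for $k_*$ steps with probability at least $1-324\epsilon\ge3/4$.

When both events hold, $\Phi(x_k)\le1/2-k\epsilon r^2/40$. By induction, $f(x_k)\le1$ and $\|x_k\|\le1$. Since $\Phi(x_k)\ge-9/8$, the method stops before $k_*$ steps. At that point $\|\nabla f\|\le\epsilon$ and $\nabla^2f\succeq(3\epsilon/32)I$. The output is thus a strict local minimizer for $\Delta g=-\nabla f$.

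*Lower bound.* Take $f=\hat F$, with $K=\lfloor1/(14\Lambda\epsilon)\rfloor$ and $W=K^2$. Then A.4 holds by (14). We describe the noise for $F$ and rescale it for $\hat F$.

At a point $x$, let $t\in\{0,\dots,N\}$ be the largest index with $s_t\ge h$. The evaluation returns the value and the first two derivatives at $x$ of

$$F_t+\frac\zeta\eta(F-F_t),$$

where $\zeta=1$ with probability $\eta$ and $\zeta=0$ otherwise. This estimate is unbiased. If $t=N$, it is exact. If $t<N$, then near $x$

$$F-F_t=-\chi(\|x\|^2)\,\pi_k\,h\,\psi(s_t/h)\,\phi(s_{t+1}/h)/K,$$

where block $k$ contains $t+1$. This function and its first two derivatives are $O(1/K)$, by the estimates in the appendix. Hence A.5 holds with $\eta=C/K^2$ for a suitable absolute constant $C$.

Suppose that the algorithm makes $q\le N/(4\eta)$ evaluations. By Markov's inequality, with probability at least $3/4$ fewer than $N$ of them have $\zeta=1$. Condition on such a sequence of values of $\zeta$.

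Consider the auxiliary run in which, after $b$ occurrences of $\zeta=1$, the index $t$ is sought only in $\{0,\dots,b\}$ and $F$ is replaced by $F_{t+1}$. Each query, and the output, then depends only on $U_1,\dots,U_b$ for the current $b$. As in Lemma 4.3, all these points with $\|x\|^2\le30$ satisfy $s_j<h$ for $b<j\le N$, except with probability at most

$$\frac{60(q+1)N}{h(n-2N)}.$$

This is below $1/4$ for some $n$ polynomial in $K$. Outside this event the two runs coincide by (18), and Lemma 4.2 shows that the output is not a backward minimizer. The success probability is therefore below $1/2$. Finally, $N/(4\eta)=\Omega(K^5)=\Omega(\epsilon^{-5})$. □

## 6 Conclusion

For smooth problems with a bounded relaxed level set and a feasible starting point, a backward-error stopping rule can certify a strict local minimizer after a number of evaluations that does not depend on the dimension. In the regime of Corollary 2.4 we have determined this number up to a factor depending only on $p$, jointly in all tolerances and problem constants. Under bound constraints, passing from criticality to local minimality changes the exponent from at most $(p+1)/p$ to exactly $(p+1)/(p-1)$. The whole increase is already forced by the second-order necessary conditions.

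Several questions remain open. Our lower bounds need a large dimension, and it is the level set of the examples, not their box, that has bounded diameter. We have not shown that the second term of (4) is necessary for fixed $D$ when $\epsilon_H$ is large. Methods that use gradients only, and non-Euclidean measures of $\Delta g$ such as those in [10], also require a separate analysis.

## A Proof of Lemma 4.1

Below, $C$ denotes constants that depend only on the order of differentiation. Recall that the norm of a symmetric multilinear form on a Euclidean space is attained with all arguments equal.

The $i$-th term of the sum in $B_k$ is

$$h\,g\big(U_{i-1}^Tx/\sqrt h,\ U_i^Tx/\sqrt h\big),\qquad g(a,b)=\psi(\|a\|^2)\,\phi(\|b\|^2).$$

For $i=1$ the first factor of $g$ is replaced by $1$, and we put $U_0=0$. Both factors are constant outside a compact set, so all derivatives of $g$ are bounded. The $j$-th derivative of the sum along a unit vector $v$ is therefore at most

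$$C\,h^{1-j/2}\sum_{i\in\text{block }k}\big(\|U_{i-1}^Tv\|^2+\|U_i^Tv\|^2\big)^{j/2}.$$

The quantities in parentheses sum to at most $2$. The expression is thus at most $Ch^{1-j/2}$ for $j\ge2$. For $j=1$, the Cauchy–Schwarz inequality bounds it by $C\sqrt{2hW}\le C$.

The integral in $B_k$ equals $y_{k+1}+h\,\tilde g(U_{(k+1)W}^Tx/\sqrt h)$, where $\tilde g(b)=\int_0^{\|b\|^2}(\psi(t)-1)\,dt$ is constant outside a compact set. Hence, for $\|x\|^2<30$,

$$\|\nabla B_k\|\le C,\qquad\|\nabla^jB_k\|\le CW^{(j-2)/2}\quad(j\ge2).$$

At any point of this ball, at most two flags are $10$ or more. For every other flag, $\sigma_i$ and $Q(y_i)$ vanish in a neighbourhood of the point. Locally, $R$ is therefore a sum of at most three products $\pi_kR_k$. Each $\pi_k$ has at most two nonconstant factors, so its derivatives are bounded by $C$. Each $R_k$ contains at most two nonzero terms $Q(y_i)$. It is thus at most $CK$, and its derivatives obey the same bounds as those of $B_k$. The product rule gives the three inequalities. □
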